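# Algorithmic Depth Separation at Polynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks can represent functions that much shallower networks cannot approximate, but published separations that come with a training guarantee either concern two versus three layers or restrict the weights of the shallow network. We prove a separation with neither limitation. We consider fully connected networks of any depth $L$ with a normalized quadratic activation, arbitrary unitary weights, and a generic readout from each layer. Every such network is learned from noisy Gaussian examples in time $\mathrm{poly}(d,L,1/\varepsilon)$ by a gradient method that adds one layer at a time and trains all layers jointly. When the readouts have comparable sizes, a ReLU network of depth $\ell$ with unrestricted weights needs $2^{\Omega(L/\ell)}/(dL)$ units to reach even constant error. The proof rests on an exact orthogonal decomposition of the loss and on an identity that fixes the rate at which perturbations grow with depth. Together they show that each new layer supplies one more bit of precision for all the layers below it. We also show that fitting the first layer to the lower part of the target and then freezing it requires exponentially many examples.

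## 1 Introduction

The clearest evidence that depth matters comes from approximation theory. Some functions computed by three layers are out of reach for two (Eldan & Shamir, 2016; Safran et al., 2019), and some functions computed by $k^3$ layers require exponential size with $k$ layers (Telgarsky, 2016).

These results do not say whether training can find the deep network. Safran & Lee (2022) and Ren, Zhou & Ge (2023) showed that separations between two and three layers can be made algorithmic. The latter paper trains both hidden layers, and it closes by asking about deeper networks and hidden features of dimension greater than one. For separations of Telgarsky's type, the known results point the other way: under standard initializations, gradient descent fails to learn his function (Malach et al., 2021).

One difficulty is precision. A function that is hard because it oscillates $2^L$ times is very sensitive to its weights, and an error of order $2^{-L}$ in the first layer can ruin the last. A learner with real weights and noisy labels must reach exponential precision from polynomially many examples.

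We show that joint training achieves this precision for a class of networks with $\Theta(Ld^2)$ unknown real parameters. The depth $L$ is arbitrary and may far exceed the dimension $d$.

We first describe the networks, the results and earlier work. Section 2 gives formal statements. Section 3 analyzes the population loss, and Section 4 turns that analysis into a guarantee for finitely many examples.

### 1.1 Normalized Quadratic Networks

Identify $\mathbb R^{2d}$ with $\mathbb C^d$. A neuron squares its input and divides by the input's modulus:
$$\sigma(z)=z^2/|z|,\qquad \sigma(0)=0 .$$
Given unitary matrices $W_1,\dots,W_L\in\mathbb C^{d\times d}$ and readouts $a_1,\dots,a_L\in\mathbb C^d$, put $h_0=x$ and
$$z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad F_l=a_l^\top z_l^2,\qquad f=\sum_{l=1}^L\operatorname{Re}F_l. \tag{1}$$
Squares and $\sigma$ act coordinatewise. This is a deep quadratic network with skip connections to the output, as in Allen-Zhu & Li (2023), with a normalization between layers. The hidden features have full dimension at every depth.

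**Learner network.** The learner also has the form (1). Let $\mathcal O$ be the real vector space of skew-Hermitian matrices with zero diagonal. We parameterize
$$W_l=\operatorname{cay}(\Omega_l)U_l,\qquad \operatorname{cay}(\Omega)=(I+\Omega/2)(I-\Omega/2)^{-1},\qquad \Omega_l\in\mathcal O. \tag{2}$$
The unitary matrix $U_l$ is trained from a random initialization when layer $l$ is added. From then on, $\Omega_l$ and $a_l$ are trained in every round.

### 1.2 Main Result and Our Techniques

**Theorem 1.1 (Main result, informal).** *Let $f_*$ be a network (1) with arbitrary unitary weights and generic readouts, and let the input be Gaussian.*

1. *Gradient training on noisy examples learns $f_*$ to accuracy $\varepsilon$ in time $\mathrm{poly}(d,L,1/\varepsilon)$. It recovers layer $l$ to accuracy $\varepsilon 2^{l-L}$.*
2. *If the readouts have comparable sizes, every ReLU network of depth $\ell$ that approximates $f_*$ to a small constant relative error has $2^{\Omega(L/\ell)}/(dL)$ units, whatever its weights.*

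For example, take $L=d$. The target is then learned in polynomial time, although no polynomial-size ReLU network of depth $o(d/\log d)$ approximates it. The lower bound also covers networks that use $\sigma$, with exponentially bounded weights. Conversely, the learner can be implemented with ReLU units.

The learning guarantee uses three exact properties of (1).

*The loss splits over layers.* Multiplying the input by $e^{it}$ multiplies $F_l$ by $e^{i2^lt}$. Hence, for all values of the parameters,
$$\mathcal L:=\tfrac12\mathbb E(f-y)^2=\tfrac14\sum_{l}\|F_l-F_l^*\|_{L^2}^2+\text{const}. \tag{3}$$
Layers that have not been learned therefore add variance to the gradient, but no bias.

*Errors in different layers cannot cancel.* Everything above layer $s$ is unchanged when a coordinate of $z_s$ changes sign. The first-order effect of mixing two neurons of that layer is odd in each of them. Consequently, the effects of different layers, and of different pairs of neurons, are orthogonal.

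*Perturbations double at every layer.* The activation is 2-Lipschitz, and it exactly doubles the component of a perturbation along the direction $iz$. The upper and lower bounds on the sensitivity of layer $l$ to layer $s$ are thus both $2^{l-s}$, up to polynomial factors.

It follows that step sizes proportional to $4^{s-l}$ make the loss of the first $l$ layers polynomially well conditioned near the target. Adding a layer doubles the errors in the rescaled coordinates, and joint training shrinks them again. The errors do not accumulate.

### 1.3 Related Works

**Algorithmic aspect of depth separation.** Safran & Lee (2022) and Ren, Zhou & Ge (2023) separate two layers from three. Ren, Wang & Lee (2026) separate constant from logarithmic depth on the Boolean cube. Their lower bound requires smooth activations and spectral norms at most a small power of $d$. Their features are monomials, which are identified exactly and then frozen. Our features depend on continuous parameters, and our lower bound allows unrestricted weights and growing depth.

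**Learning deep hierarchies.** The closest learning result is that of Allen-Zhu & Li (2023). We take from them the quadratic architecture with skip connections, the spectral start for a new layer, and the idea that training higher layers corrects lower ones. They treat depth $o(\log\log d)$ and require the contributions of successive layers to decay rapidly. With our normalization and unitary weights, any depth is allowed and all layers may contribute equally. Daniely (2026) and Ren, Dandi, Krzakala & Lee (2026) analyze layerwise training on discrete hierarchies. Daniely, Srebro & Vardi (2023) learn random networks of constant depth in time $(\text{size})^{\mathrm{poly}(1/\varepsilon)}$.

**Lower bounds.** We use the oscillation counting of Telgarsky (2016) and the rational approximation of networks of Telgarsky (2017). Safran (2026) separates all adjacent depths in approximation power, for distributions without almost-bounded support. Our targets have exponentially large Lipschitz constants. For well-behaved targets and distributions, superpolynomial lower bounds at depth four and above would imply new circuit lower bounds (Vardi & Shamir, 2020; Vardi et al., 2021). Our result is consistent with Malach et al. (2021), because the first few terms of (1) approximate the target weakly.

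**Precision from sensitivity.** Gaining one bit per doubling is the principle behind phase estimation (Kitaev, 1995). Gradually lengthening the window over which a chaotic system is fitted is a technique from data assimilation (Pires et al., 1996). We use the same principle in a setting where every step introduces a new unknown matrix.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^{\mathsf H}$ for the conjugate transpose, and $\circ$ for the coordinatewise product. Stars mark quantities of the target. The partial sums of (1) are $f_{\le m}$ and $f_{>m}$. The letters $c,C$ denote positive universal constants. Running time counts arithmetic operations on real numbers.

**Target Function and Input Distribution.** The input $x\in\mathbb C^d$, with $d\ge2$, is standard complex Gaussian, so $\mathbb E|x_j|^2=1$. The target $f_*$ has the form (1), with arbitrary unitary $W_l^*$ and
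$$a_l^*=a_l^\circ+\rho\,\xi_l,\qquad \|a_l^\circ\|\le1,\qquad 0<\rho\le 1.$$
The centers $a_l^\circ$ are arbitrary, and the $\xi_l$ are independent standard complex Gaussian vectors. Labels satisfy $\mathbb E[y\mid x]=f_*(x)$ and $\operatorname{Var}(y\mid x)\le\nu^2$.

Let $P$ be a permutation matrix and $D$ a diagonal unitary matrix. The replacement
$$(W_l,a_l,W_{l+1})\mapsto(PDW_l,\;PD^{-2}a_l,\;W_{l+1}D^{-2}P^\top)$$
changes none of the functions $F_k$. We call it *relabeling* layer $l$.

**Training Algorithm and Main Result.** Round $l=1,\dots,L$ has two stages.

- **Stage 1 (add layer $l$).** Draw $N$ examples, and let $q(u)$ be the sample mean of $y\operatorname{Re}\big[(u^\top h_{l-1}(x))^2\big]$. For $j=1,\dots,d$, run $T$ steps of projected gradient ascent on $q$ over the unit sphere of the complex orthogonal complement of $u_1,\dots,u_{j-1}$. Start from a uniformly random point, and call the result $u_j$. Let $U_l$ have rows $u_j^\top$, and set $\Omega_l=0$ and $a_{l,j}=q(u_j)$.
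- **Stage 2 (train all layers).** Run $T$ steps of SGD on $\frac12(f_{\le l}(x)-y)^2$, with fresh batches of size $N$. For every $s\le l$, use step size $\eta$ for $a_s$ and $\eta4^{s-l}$ for $\Omega_s$.

**Theorem 2.1 (Main result).** *Let $\varepsilon,\delta\in(0,1)$. One can choose $N$, $T$, $1/\eta$ and the inverse step size of Stage 1 to be $\mathrm{poly}(d,L,1/\rho,1/\delta,1/\varepsilon,1+\nu)$ so that the following holds. For all unitary $W_l^*$ and all centers $a_l^\circ$, with probability at least $1-\delta$ over the $\xi_l$, the examples and the initialization,*
$$\|f-f_*\|_{L^2}\le\varepsilon .$$
*Moreover, after relabeling, $\|W_l-W_l^*\|\le\varepsilon2^{l-L}$ and $\|a_l-a_l^*\|\le\varepsilon$ for every $l$. The degree of the polynomial is universal. If $\nu=0$, the dependence on $\varepsilon$ is $\mathrm{polylog}(1/\varepsilon)$.*

For the lower bound, an *$(\ell,S)$-network* has $S$ units in $\ell\ge1$ hidden layers, with arbitrary skip connections. Each unit applies ReLU to one real affine function of the input and the lower units, or applies $\sigma$ to a pair of such functions. The output is a real polynomial of degree at most two in the input and the units. If only ReLU units occur, all coefficients are unrestricted. Otherwise we require them to have absolute value at most $2^S$.

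**Theorem 2.2 (Shallower networks).** *For every $f_*$ of the form (1), every $(\ell,S)$-network $g$ and every $m\le L$,*
$$\|f_*-g\|_{L^2}\ \ge\ \|f_{*,>m}\|_{L^2}-(SdL)^{C\ell}\,2^{-m}\big(1+\|f_*\|_{L^2}\big).$$

**Corollary 2.3 (Separation).** *Take $a_l^\circ=0$, $\rho=(dL)^{-1/2}$ and arbitrary unitary weights. With probability at least $1-Ce^{-cdL}$, we have $\|f_*\|_{L^2}\in[0.9,1.1]$, and every $(\ell,S)$-network with $L^2$ error at most $1/2$ satisfies $S\ge 2^{cL/\ell}/(dL)$. The same target is learned in polynomial time by Theorem 2.1.*

Indeed, $\|f_{*,>m}\|_{L^2}^2=\sum_{l>m}\|a_l^*\|^2$ by Lemma 3.1 below. The corollary follows from concentration of this sum and Theorem 2.2 with $m=\lfloor L/2\rfloor$.

Appendix F shows that Theorem 2.1 still holds when the learner's activations are replaced by fixed ReLU subnetworks. Our last result shows that the feedback from higher layers in Stage 2 is needed.

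**Theorem 2.4 (Freezing a layer).** *Let $d=2$, let $W_1^*$ be Haar distributed, and let $W_l^*=I$ for $l\ge2$. Fix any readouts with $\|f_*\|_{L^2}\le1$, and let $k\ge1$. Suppose a unitary $\widehat W$ is computed, by any method, from $N$ examples labeled by $f_{*,\le k}(x)$ plus independent standard Gaussian noise. Then, with probability at least $1-C(k+\log N)/L$, every function $g$ of $(\widehat Wx)^2$ satisfies*
$$\|f_*-g\|_{L^2}\ge\tfrac12\|f_{*,>L/2}\|_{L^2}.$$
*In particular, this holds for every network (1) with first layer $\widehat W$.*

Theorems 2.2 and 2.4 are proved in Appendices D and E.

## 3 The Population Loss

We say that $G:\mathbb C^d\to\mathbb C$ has *frequency* $k$ if $G(e^{it}x)=e^{ikt}G(x)$. Functions of different frequencies are orthogonal, since the input distribution is invariant under $x\mapsto e^{it}x$. If $G_1,G_2,\dots$ have distinct positive frequencies, then
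$$\Big\|\sum_l\operatorname{Re}G_l\Big\|_{L^2}^2=\tfrac12\sum_l\|G_l\|_{L^2}^2. \tag{4}$$

**Lemma 3.1.** *In every network (1):*

*(a) $z_l$ and $h_l$ are standard complex Gaussian vectors of norm $\|x\|$. Given $h_l$, the vector $z_l$ is uniform on a set $\{(\pm w_1,\dots,\pm w_d)\}$.*

*(b) $h_l$ and $F_l$ have frequency $2^l$, and $\|F_l\|_{L^2}^2=2\|a_l\|^2$.*

*Proof.* We have $\sigma(re^{i\theta})=re^{2i\theta}$. Thus $\sigma$ preserves the modulus and the Gaussian law, identifies $z$ with $-z$, and doubles frequencies. Unitary matrices preserve norms, the Gaussian law and frequencies. Finally, $\mathbb E[z_i^2\bar z_j^2]=2\delta_{ij}$ for a standard Gaussian vector $z$. ∎

Equation (3) follows from (4) and part (b).

For skew-Hermitian $\Omega$, let $\partial_{s,\Omega}$ denote the derivative at $t=0$ when $W_s$ is replaced by $e^{t\Omega}W_s$. It exists for almost every $x$ and is real-linear in $\Omega$.

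**Lemma 3.2 (Growth of perturbations).** *Let $s\le l$ and $v=\partial_{s,\Omega}z_l$. Then*
$$\|v\|\le2^{l-s}\|\Omega\|\|x\|,\qquad \operatorname{Im}(z_l^{\mathsf H}v)=2^{l-s}\operatorname{Im}(z_s^{\mathsf H}\Omega z_s).$$
*In particular,*
$$|\partial_{s,\Omega}F_l|\le 2^{l-s+1}\|a_l\|\|\Omega\|\|x\|^2. \tag{5}$$

*Proof.* If a scalar $z=re^{i\theta}$ has velocity $\dot z=e^{i\theta}(\dot r+ir\dot\theta)$, then $\sigma(z)$ has velocity $e^{2i\theta}(\dot r+2ir\dot\theta)$. The speed at most doubles, and $\operatorname{Im}(\bar z\dot z)=r^2\dot\theta$ exactly doubles. Sum over coordinates. Unitary matrices preserve both $\|v\|$ and $z^{\mathsf H}v$, and the initial velocity is $\Omega z_s$. For (5), use $\partial_{s,\Omega}F_l=2a_l^\top(z_l\circ v)$. ∎

For $i<j$, let $\mathcal O_{ij}\subset\mathcal O$ be the real plane of matrices supported on the entries $(i,j)$ and $(j,i)$. These planes decompose $\mathcal O$ orthogonally.

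**Lemma 3.3 (Orthogonality).** *Fix $l$. The spaces $\{\partial_{s,\Omega}F_l:\Omega\in\mathcal O_{ij}\}$, for $s\le l$ and $i<j$, are mutually orthogonal in $L^2$. They are also orthogonal to $b^\top z_l^2$ for every $b\in\mathbb C^d$.*

*Proof.* Write $F_l=\Phi(z_s)$. Then $\partial_{s,\Omega}F_l=\tau(z_s)$, where $\tau(z)=D\Phi(z)[\Omega z]$. For every sign matrix $E=\operatorname{diag}(e_1,\dots,e_d)$ we have $\Phi(Ez)=\Phi(z)$. Hence, for $\Omega\in\mathcal O_{ij}$,
$$\tau(Ez)=D\Phi(z)[E\Omega Ez]=e_ie_j\tau(z).$$
Averaging over $E$ shows that different pairs $(i,j)$ in the same layer give orthogonal functions. It also shows that $\mathbb E[\tau(z_s)\mid h_s]=0$. The function $b^\top z_l^2$, and each $\partial_{s',\Omega'}F_l$ with $s'>s$, depends only on $h_s$. This proves the remaining claims. ∎

Lemma 3.2 concerns the vector $z_l$. We also need the scalar readout to detect the perturbation.

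**Definition 3.4.** For $0<\gamma\le1/2$, the target is *$\gamma$-regular* if the following hold for all $s\le l$.

- **(R1)** We have $\|a_l^*\|\le1/\gamma$, and the numbers $0,|a_{l,1}^*|,\dots,|a_{l,d}^*|$ are pairwise at least $\gamma$ apart.
- **(R2)** We have $\|\partial_{s,\Omega}F_l^*\|_{L^2}\ge\gamma2^{l-s}\|\Omega\|$ for all $\Omega\in\mathcal O$.

Relabeling preserves regularity, because conjugation by $PD$ is an isometry of $\mathcal O$. The next lemma is our only use of the randomness in the readouts. Its proof is in Appendix A.

**Lemma 3.5.** *For some $\gamma=1/\mathrm{poly}(d,L,1/\rho,1/\delta)$, the target is $\gamma$-regular with probability at least $1-\delta/2$.*

From now on the target is $\gamma$-regular. The letter $B$ denotes a quantity of the form $(dL/\gamma)^C$, which may change from line to line.

In round $l$ we use the coordinates
$$\vartheta=\big(2^{l-s}\Omega_s,\ a_s\big)_{s\le l}.$$
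Write $f_\vartheta$ for the learner's $f_{\le l}$, and put $\mathcal L_l(\vartheta)=\frac12\mathbb E(f_\vartheta-y)^2$. In these coordinates, Stage 2 is ordinary SGD on $\mathcal L_l$ with step size $\eta$. The rescaling removes all exponential factors, as the following lemma shows. It is proved in Appendix B.

**Lemma 3.6 (Linearization).** *Suppose $\|\vartheta-\vartheta'\|=r\le1$ and all readouts have norm at most $2/\gamma$. Then $\|z_k-z_k'\|\le Lr\|x\|$ for $k\le l$, and*
$$\|\nabla f_\vartheta(x)\|\le B\|x\|^2,\qquad \mathbb E\|\nabla f_\vartheta-\nabla f_{\vartheta'}\|^2\le Br .$$

We can now show that the gradient points toward the target throughout a ball of inverse polynomial radius.

**Lemma 3.7.** *Put $\mu=\gamma^2/10$. There are $B_0\ge1$ and $r_0\le1$, with $B_0,1/r_0\le B$, such that the following holds. Suppose that $W_s^*=\operatorname{cay}(\Omega_s^*)U_s$ with $\Omega_s^*\in\mathcal O$ and $\|\Omega_s^*\|\le r_0$ for all $s\le l$. Let $\vartheta^*$ be the corresponding point. If $r=\|\vartheta-\vartheta^*\|\le r_0$, then*
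$$\langle\nabla\mathcal L_l(\vartheta),\vartheta-\vartheta^*\rangle\ge\mu r^2,\qquad\|\nabla\mathcal L_l(\vartheta)\|\le B_0r .$$

*Proof.* Write $\Delta=\vartheta-\vartheta^*=(\Delta_s,b_s)_{s\le l}$ and $G=\langle\nabla f_{\vartheta^*},\Delta\rangle$. We compare $G$ with
$$G_0=\sum_{k\le l}\operatorname{Re}\Big[\sum_{s\le k}2^{s-l}\partial_{s,\Delta_s}F_k^*+b_k^\top (z_k^*)^2\Big].$$
By (4) and Lemma 3.3, all terms here are orthogonal. Keep the readout terms and the terms with $k=l$. Then (R2) gives $\|G_0\|_{L^2}^2\ge\gamma^2r^2/2$.

Differentiating (2) shows that $G$ is obtained from $G_0$ by replacing each $\Delta_s$ with
$$(I-\Omega_s^*/2)^{-1}\Delta_s(I+\Omega_s^*/2)^{-1}.$$
This matrix is within $r_0\|\Delta_s\|$ of $\Delta_s$. By (5), $\|G-G_0\|_{L^2}\le Br_0r$. Hence $\|G\|_{L^2}\ge\gamma r/2$ if $r_0$ is small enough.

By (4), $\mathcal L_l(\vartheta)=\frac12\|f_\vartheta-f_{\vartheta^*}\|_{L^2}^2+\text{const}$. Therefore
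$$\langle\nabla\mathcal L_l(\vartheta),\Delta\rangle=\mathbb E\big[(f_\vartheta-f_{\vartheta^*})\langle\nabla f_\vartheta,\Delta\rangle\big].$$
By Lemma 3.6, both factors are within $Br^{3/2}$ of $G$ in $L^2$. Choose $r_0$ so that $Br^{3/2}\le\gamma r/8\le\|G\|_{L^2}/4$. The expectation is then at least $\frac7{16}\|G\|_{L^2}^2\ge\mu r^2$. The bound on $\|\nabla\mathcal L_l\|$ follows from $\|\nabla f_\vartheta(x)\|\le B\|x\|^2$. ∎

## 4 Training with Polynomially Many Examples

We use a second radius $r_1\le r_0/4$, chosen in Lemma 4.1. Neither radius depends on the round.

**Induction Hypothesis.** At the end of round $l$, the target can be relabeled so that:

(a) $W_s^*=\operatorname{cay}(\Omega_s^*)U_s$ with $\Omega_s^*\in\mathcal O$ and $\|\Omega_s^*\|\le r_0$, for every $s\le l$;

(b) $\|\vartheta-\vartheta^*\|\le r_1$ in the coordinates of round $l$.

For $l=0$ the hypothesis is empty.

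### 4.1 Stage 1: Adding a Layer

The function $F_l^*$ is a quadratic form in $h_{l-1}^*$, with matrix
$$A_l=W_l^{*\top}\operatorname{diag}(a_l^*)W_l^* .$$
The matrix $h_{l-1}^*h_{l-1}^{*\top}$ has frequency $2^l$, so it is orthogonal to every other term of the target. The Gaussian fourth moment formula gives
$$\mathbb E\big[y\,\overline{h_{l-1}^*h_{l-1}^{*\top}}\big]=A_l. \tag{6}$$
Stage 1 is the power method applied to an estimate of this matrix. Appendix C supplies the perturbation bounds behind the next lemma.

**Lemma 4.1 (Stage 1).** *There is $r_1\le r_0/4$, with $1/r_1\le B$, such that the following holds for suitable polynomial parameters. Suppose the Induction Hypothesis holds after round $l-1$. Then, with probability at least $1-\delta/(4L)$, layer $l$ of the target can be relabeled so that, after Stage 1,*
$$W_l^*=\operatorname{cay}(\Omega_l^*)U_l,\qquad\Omega_l^*\in\mathcal O,\qquad\|\Omega_l^*\|+\|a_l-a_l^*\|\le r_0/2 .$$

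Passing to round $l$ doubles the old weight coordinates and leaves the old readouts unchanged. Stage 2 therefore starts within distance $2r_1+r_0/2\le r_0$ of $\vartheta^*$.

### 4.2 Stage 2: Correcting All Layers

**Lemma 4.2 (Stage 2).** *Let $0<r'\le r_1$ and $\eta=\mu/B_0^2$. Suppose that part (a) of the Induction Hypothesis holds for round $l$, and that Stage 2 starts with $\|\vartheta-\vartheta^*\|\le r_0$. If*
$$T\ge\frac{2}{\eta\mu}\log\frac{2}{r'},\qquad N\ge\frac{BT(1+\nu^2)}{\delta\, r'^2},$$
*then it ends with $\|\vartheta-\vartheta^*\|\le r'$, with probability at least $1-\delta/(4L)$.*

*Proof.* Let $R_t=\|\vartheta_t-\vartheta^*\|$, and let $e_t$ be the batch gradient minus $\nabla\mathcal L_l(\vartheta_t)$. While $R_t\le r_0$, Lemma 3.7 gives
$$R_{t+1}\le\sqrt{1-2\eta\mu+\eta^2B_0^2}\;R_t+\eta\|e_t\|\le(1-\eta\mu/2)R_t+\eta\|e_t\|. \tag{7}$$
Both networks are bounded by $B\|x\|^2$, so Lemma 3.6 gives $\mathbb E[\|e_t\|^2\mid\vartheta_t]\le B(1+\nu^2)/N$.

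Apply Chebyshev's inequality and a union bound up to the first exit from the ball. With the stated probability, $\|e_t\|\le\mu r'/4$ at all those steps. On this event (7) rules out an exit, and gives $R_T\le e^{-\eta\mu T/2}+r'/2\le r'$. ∎

*Proof of Theorem 2.1.* Condition on the event of Lemma 3.5. Lemmas 4.1 and 4.2 maintain the Induction Hypothesis through all rounds, with total failure probability at most $\delta/2$. Use $r'=r_1$ before the last round, and $r'=\min(r_1,\varepsilon/B)$ in it. Lemma 3.6 then gives $\|f-f_*\|_{L^2}\le\varepsilon$. The parameter bounds follow from the definition of $\vartheta$, since $\operatorname{cay}$ is 1-Lipschitz on $\mathcal O$.

Suppose $\nu=0$. In the last round the residual is at most $BR_t\|x\|^2$, so $\mathbb E[\|e_t\|^2\mid\vartheta_t]\le BR_t^2/N$. Batches of size $BT/\delta$ ensure $\|e_t\|\le\mu R_t/4$ at every step. Then (7) contracts by the factor $1-\eta\mu/4$, and $T=B\log(2/\varepsilon)$ steps suffice. ∎

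## 5 Conclusion

We have shown that gradient training can learn networks of any polynomial depth, with dense real weights, that networks shallower by more than a logarithmic factor cannot approximate at polynomial size. The sensitivity that makes these targets hard to approximate also lets their higher layers measure the errors in their lower ones.

The proof uses the particular activation, unitary weights, readouts from every layer, and a schedule that adds layers one at a time. It does not cover general ReLU targets or simultaneous training from a standard initialization. Two questions seem most natural. Can approximate symmetry replace Lemma 3.3? Can the method handle networks in which perturbations grow at different rates for different inputs?

## References

- Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
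- A. Daniely, N. Srebro and G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. The connection between approximation, depth separation and learnability in neural networks. COLT, 2021.
- D. J. Newman. Rational approximation to $|x|$. Michigan Math. J., 1964.
- C. Pires, R. Vautard and O. Talagrand. On extending the limits of variational assimilation in nonlinear chaotic systems. Tellus A, 1996.
- Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- Y. Ren, Z. Wang and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
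- Y. Ren, M. Zhou and R. Ge. Depth separation with multilayer mean-field networks. ICLR, 2023.
- I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: What is actually being separated? COLT, 2019.
- I. Safran and J. D. Lee. Optimization-based separations for neural networks. COLT, 2022.
- C. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. Analysis and Applications, 2019.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- M. Telgarsky. Neural networks and rational functions. ICML, 2017.
- G. Vardi, D. Reichman, T. Pitassi and O. Shamir. Size and depth separation in approximating benign functions with neural networks. COLT, 2021.
- G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. NeurIPS, 2020.
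- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.

## A Generic Readouts Are Regular

*Proof of Lemma 3.5.* Put $R=1+\sqrt{4dL/\delta}$. By Markov's inequality, all $\|a_l^*\|$ are at most $R$, except with probability $\delta/4$. We bound the probability that this holds and regularity fails. Let $t\in(0,1/R)$ be chosen below.

**Condition (R1).** Each coordinate of $a_l^*$ has planar density at most $1/(\pi\rho^2)$. Its modulus lies within $t$ of a given number in $[0,R]$ with probability at most $CRt/\rho^2$. Hence (R1) holds with separation $t$, except with probability $CLd^2Rt/\rho^2$.

**Condition (R2).** By Lemma 3.3, it suffices to treat each plane $\mathcal O_{ij}$ separately. Fix $s\le l$ and a unit $\Omega\in\mathcal O_{ij}$, and put
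$$w=z_l^*\circ\partial_{s,\Omega}z_l^* .$$
This vector does not depend on the readouts. By Lemma 3.2,
$$\|w\|\ge d^{-1/2}\sum_k|w_k|\ge d^{-1/2}\,2^{l-s}\,|z_s^{*\mathsf H}\Omega z_s^*|,$$
where we used that $z^{\mathsf H}\Omega z$ is purely imaginary.

Since $\Omega$ has trace zero and $z_s^*$ is standard Gaussian, $\mathbb E|z_s^{*\mathsf H}\Omega z_s^*|^2=1$. Thus $\mathbb E[ww^{\mathsf H}]$ has an eigenvalue of at least $4^{l-s}/d^2$. If $b$ is a corresponding unit eigenvector, then
$$\|\partial_{s,\Omega}F_l^*\|_{L^2}=2\|a_l^{*\top}w\|_{L^2}\ge 2^{l-s+1}|a_l^{*\top}b|/d .$$
Also, $\mathbb P(|a_l^{*\top}b|\le t)\le t^2/\rho^2$.

By (5), the map $\Omega\mapsto2^{s-l}\partial_{s,\Omega}F_l^*$ into $L^2$ is $4dR$-Lipschitz. Take a net of the unit circle of $\mathcal O_{ij}$ with spacing $t/(4d^2R)$. A union bound over the net and over $s,l,i,j$ gives (R2) with $\gamma=t/d$, except with probability $CL^2d^4Rt/\rho^2$. Choosing $t=c\delta\rho^2/(L^2d^4R)$ completes the proof. ∎

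## B Linearization

*Proof of Lemma 3.6.* We have
$$D\operatorname{cay}(\Omega)[\Delta]=(I-\Omega/2)^{-1}\Delta(I-\Omega/2)^{-1}.$$
For skew-Hermitian $\Omega$, the inverse has operator norm at most one. So $\operatorname{cay}$ and its derivative are both 1-Lipschitz, and $\|W_k-W_k'\|\le2^{k-l}r$. Since $\sigma$ is 2-Lipschitz,
$$\|z_k-z_k'\|\le2\|z_{k-1}-z_{k-1}'\|+2^{k-l}r\|x\|,$$
with the first term absent for $k=1$. Induction gives $\|z_k-z_k'\|\le k2^{k-l}r\|x\|\le Lr\|x\|$.

Let $J_k=\frac12D\sigma(z_k)$, a real-linear map of operator norm at most one. For $s\le k\le l$, the derivative of $F_k$ in a unit direction $\Delta$ of the coordinate $2^{l-s}\Omega_s$ is
$$2^{k-l}\cdot2(a_k\circ z_k)^\top\,(W_kJ_{k-1})\cdots(W_{s+1}J_s)\;D\operatorname{cay}(\Omega_s)[\Delta]\,U_sh_{s-1}. \tag{8}$$
The derivative in a readout direction $b$ is $b^\top z_k^2$. Every middle factor in (8) is a contraction, and $2^{k-l}\le1$. This proves $\|\nabla f_\vartheta\|\le B\|x\|^2$.

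Replacing the factors in (8) one at a time gives
$$\|\nabla f_\vartheta-\nabla f_{\vartheta'}\|\le B\|x\|^2\Big(r+\sum_k\|J_k-J_k'\|_{\rm op}\Big).$$
The derivative of the scalar activation is a smooth function of $z/|z|$, and $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$. Therefore
$$\|J_k-J_k'\|_{\rm op}^2\le2\|J_k-J_k'\|_{\rm op}\le CLr\|x\|\sum_j|z_{k,j}|^{-1}.$$
The vector $z_k$ is standard Gaussian with norm $\|x\|$, and $1/|z|$ is locally integrable in the plane. Hence $\mathbb E[\|x\|^5/|z_{k,j}|]\le\mathrm{poly}(d)$, which gives the last claim.

For each $x$, the network is Lipschitz in $\vartheta$ on the region considered. For each $\vartheta$, no preactivation vanishes for almost every $x$. Fubini's theorem and dominated convergence therefore justify integrating these derivatives along segments and differentiating under expectations. ∎

## C Stage 1

We use Takagi's factorization: every complex symmetric matrix equals $V^\top\operatorname{diag}(b)V$, where $V$ is unitary and $b$ lists the singular values.

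*Proof of Lemma 4.1.* No constant $B$ below depends on $r_1$. We may therefore assume that $Br_1$ is as small as required.

**Estimating the matrix.** Let $\widehat A$ be the sample mean of $y\,\overline{h_{l-1}h_{l-1}^\top}$. Then $q(u)=\operatorname{Re}\big(u^\top\overline{\widehat A}\,u\big)$. The Induction Hypothesis and Lemma 3.6 give
$$\|h_{l-1}-h_{l-1}^*\|\le2Lr_1\|x\|.$$
Together with (6), this gives $\|\mathbb E\widehat A-A_l\|\le Br_1$. By Chebyshev's inequality, $N\ge B(1+\nu^2)/(\delta r_1^2)$ ensures $\|\widehat A-A_l\|\le Br_1$, except with probability $\delta/(8L)$.

**Gradient ascent.** Write $\widehat A=V^\top\operatorname{diag}(b)V$ with $b$ decreasing. By (R1) and Weyl's inequality, the numbers $b_1,\dots,b_d,0$ are at least $\gamma/2$ apart, and $b_1\le2/\gamma$.

Regard $q$ as a real quadratic form on $\mathbb R^{2d}$, with symmetric matrix $H$. If $v_j^\top$ is row $j$ of $V$, then $v_j$ and $iv_j$ are eigenvectors of $H$ with eigenvalues $b_j$ and $-b_j$.

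Let $\Pi$ project onto the complex orthogonal complement of $u_1,\dots,u_{j-1}$. Projected ascent with step size $\gamma/8$ is the power method for $I+\frac\gamma4\Pi H\Pi$, which is positive definite.

Suppose that the earlier vectors are within $e$ of $\pm v_1,\dots,\pm v_{j-1}$, where $Be$ is small. By Weyl's inequality and the Davis–Kahan theorem, $\Pi H\Pi$ has top eigenvalue gap at least $\gamma/4$, and its top eigenvector is within $Be$ of $\pm v_j$. A random start has overlap at least $\delta/B$ with that eigenvector, except with probability $\delta/(8dL)$. After $B\log(B/(\delta e_0))$ steps, $u_j$ is therefore within $Be+e_0$ of $\pm v_j$.

Take $e_0=r_1(2B)^{-d-2}$, which requires polynomially many steps. Induction on $j$ gives
$$\|\widetilde A-\widehat A\|\le r_1,\qquad\text{where }\widetilde A=U_l^\top\operatorname{diag}(a_l)U_l .$$
The matrix $U_l$ is exactly unitary by construction.

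**Relabeling.** We have
$$A_l^{\mathsf H}A_l=W_l^{*\mathsf H}\operatorname{diag}(|a_l^*|^2)W_l^*,\qquad \widetilde A^{\mathsf H}\widetilde A=U_l^{\mathsf H}\operatorname{diag}(|a_l|^2)U_l .$$
These matrices differ by at most $Br_1$, and the first has eigenvalue gaps at least $\gamma^2$. By the Davis–Kahan theorem, we can relabel so that $\|W_l^*U_l^{\mathsf H}-I\|\le Br_1$.

Consider the map $(\Lambda,\Omega)\mapsto e^\Lambda\operatorname{cay}(\Omega)$ into the unitary group, where $\Lambda$ is diagonal and skew-Hermitian and $\Omega\in\mathcal O$. Its derivative at zero is the isometry $(\Lambda,\Omega)\mapsto\Lambda+\Omega$, and its second derivative is bounded by a universal constant. By the inverse function theorem,
$$W_l^*U_l^{\mathsf H}=e^\Lambda\operatorname{cay}(\Omega_l^*),\qquad\|\Omega_l^*\|\le Br_1 .$$
Relabel once more to remove $e^\Lambda$.

Finally, $\operatorname{diag}(a_l^*)=\overline{W_l^*}A_lW_l^{*\mathsf H}$ and $\operatorname{diag}(a_l)=\overline{U_l}\widetilde AU_l^{\mathsf H}$. Hence $\|a_l-a_l^*\|\le Br_1$. Choose $r_1=r_0/B$, with a sufficiently large polynomial $B$. ∎

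## D The Lower Bound for Shallower Networks

**Lemma D.1.** *Let $g$ be an $(\ell,S)$-network, and fix $x$. There is a continuous function on the circle, with at most $K=(SdL)^{C\ell}$ monotone pieces, that is uniformly within $2^{-L}(1+\|x\|)^2/d$ of $t\mapsto g(e^{it}x)$.*

*Proof of Lemma D.1.* Suppose first that all units are ReLUs. Every unit is then piecewise of the form $c_0+c_1\cos t+c_2\sin t$, and each layer multiplies the number of pieces by at most $2S+1$. On each piece the output is a trigonometric polynomial of degree at most two. So $g(e^{it}x)$ itself has the required form, whatever the weights.

Now suppose that the coefficients are at most $2^S$. Newman (1964) gives, for $n\ge4$, an even rational function of degree $O(n)$ within $3e^{-\sqrt n}$ of $|u|$ on $[-1,1]$. Put
$$\kappa=2^{-C(\ell(S+d)+L)},\qquad e=\kappa(1+\|x\|).$$
Rescaling Newman's function gives a rational $Q$, of degree $n'=O(\log^2(1/\kappa))$, such that
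$$\big|Q(u^2)-|u|\big|\le e\qquad\text{for }|u|\le(1+\|x\|)/\kappa .$$

Replace $\mathrm{ReLU}(u)$ by $(u+Q(u^2))/2$, and replace $\sigma(z)$ by $z^2/(Q(|z|^2)+2e)$. Each replacement has error at most $3e$ in this range. One layer increases magnitudes and errors by a factor of at most $2^{O(S+d)}$. If the constant in $\kappa$ is large enough, all arguments stay in range and the output error is as claimed.

In the variable $\tan(t/2)$, all values in the new network are rational functions. When they are written over a common denominator, each layer multiplies their degree by $O(Sn')$. The output thus has degree at most $(SdL)^{C\ell}$. Counting the zeros of its derivative bounds the number of monotone pieces. ∎

*Proof of Theorem 2.2.* Fix $x$, and put
$$\phi(t)=f_*(e^{it}x)=\sum_l\operatorname{Re}\big(F_l^*(x)e^{i2^lt}\big),\qquad M(x)=\sum_l|F_l^*(x)|.$$
Let $\psi$ be the function from Lemma D.1, clipped to $[-M,M]$. Since $|\phi|\le M$, clipping does not increase the distance to $\phi$.

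The total variation of $\psi$ is at most $2MK$. Its Fourier coefficient at frequency $k$ is therefore at most $MK/|k|$ in modulus. Let $\Pi$ project onto the frequencies $\pm2^l$ with $l>m$. In the normalized $L^2$ norm of the circle,
$$\|\Pi\phi\|\le\|\phi-\psi\|+\|\Pi\psi\|\le\|\phi-g(e^{i\cdot}x)\|+2^{-L}\frac{(1+\|x\|)^2}{d}+CMK2^{-m}.$$
Now take $L^2$ norms over $x$. By invariance of the Gaussian law, the left side becomes $\|f_{*,>m}\|_{L^2}$ and the first term on the right becomes $\|f_*-g\|_{L^2}$. Finally, $\|M\|_{L^2}\le\sqrt{2L}\,\|f_*\|_{L^2}$ by (4). ∎

## E The Lower Bound for a Frozen Layer

*Proof of Theorem 2.4.* We may assume that $L$ is large, since otherwise the probability bound is empty. Write $W=W_1^*$ and $\kappa=2^{-L/4}$. Define the reflection
$$R=\widehat W^{\mathsf H}\operatorname{diag}(1,-1)\widehat W=I-2uu^{\mathsf H},$$
and put $\tau=(1-2|(Wu)_1|^2)^2$. The entries of $WRW^{\mathsf H}$ have squared modulus $\tau$ or $1-\tau$. Let $\mathcal E$ be the event $\tau\notin[\kappa,1-\kappa]$.

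**The event $\mathcal E$ is unlikely.** If $\widehat W$ were independent of $W$, then $|(Wu)_1|^2$ would be uniform on $[0,1]$. In that case $\mathcal E$ would have probability at most $2\sqrt\kappa$.

We bound the mutual information by the covering argument of Yang & Barron (1999). By (4) and (5), the map $W\mapsto f_{*,\le k}$ into $L^2$ is $C2^k$-Lipschitz. The group $U(2)$ has a net of radius $2^{-k}/\sqrt N$ with at most $(C2^k\sqrt N)^4$ points. The data law for any $W$ is within Kullback–Leibler divergence $C$ of the data law for its nearest net point. Comparing with the uniform mixture over the net gives
$$I(W;\widehat W)\le C(k+\log N).$$
The data processing inequality, applied to the indicator of $\mathcal E$, now gives
$$\mathbb P(\mathcal E)\le\frac{I(W;\widehat W)+\log2}{\log\big(1/(2\sqrt\kappa)\big)}\le\frac{C(k+\log N)}{L}.$$

**Outside $\mathcal E$, the error is large.** Define $\varphi_m(re^{i\theta})=r^2e^{im\theta}$. Then
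$$F_l^*(x)=\sum_ja_{l,j}^*\,\varphi_{2^l}\big((Wx)_j\big).$$
The function $\varphi_m$ has squared norm $2$ and is orthogonal to all polynomials of degree less than $m$. For standard complex Gaussians $z,z'$ with correlation $\beta$, the Hermite expansion therefore gives
$$\big|\mathbb E\,\varphi_m(z)\overline{\varphi_m(z')}\big|\le2|\beta|^m .$$
The correlations between the coordinates of $Wx$ and $WRx$ have squared modulus at most $1-\kappa$. Thus, for $l>L/2$,
$$\big|\mathbb E\,F_l^*(x)\overline{F_l^*(Rx)}\big|\le2e^{-\kappa2^{l-1}}\|F_l^*\|_{L^2}^2\le\tfrac12\|F_l^*\|_{L^2}^2 .$$
By (4), $\|f_*-f_*(R\,\cdot)\|_{L^2}\ge\|f_{*,>L/2}\|_{L^2}$.

Every function $g$ of $(\widehat Wx)^2$ is invariant under $R$. Hence $2\|f_*-g\|_{L^2}\ge\|f_*-f_*(R\,\cdot)\|_{L^2}$, which proves the theorem. ∎

## F From the Normalized Quadratic Activation to ReLU

**Proposition F.1.** *Let $P$ be a sufficiently large polynomial in the parameters of Theorem 2.1. Its polynomial-time guarantee remains true if $\sigma$ and the squares in the learner (1) are replaced by fixed ReLU networks of size and depth $O((L+\log P)^3)$. Stage 1 uses the same objective $q$, evaluated on the modified features.*

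*Proof.* We use the multiplication network of Yarotsky (2017), in the form given by Schwab & Zech (2019). For $M\ge1$ and $e\in(0,1/2)$, a ReLU network of size and depth $O(\log(M/e))$ approximates $(u,v)\mapsto uv$ on $[-M,M]^2$. Its error is at most $e$ and is $e$-Lipschitz.

Put $\kappa=2^{-CL}P^{-C}$. For $\kappa\le|z|\le1/\kappa$, start from $u=\kappa$ and iterate
$$u\leftarrow u(3-|z|^2u^2)/2 .$$
The quantity $w=u|z|\in(0,1]$ follows $w\leftarrow w(3-w^2)/2$, whose derivative is $\frac32(1-w^2)$. It grows geometrically until it reaches $1/2$, and then converges quadratically to $1$. After $O(\log(1/\kappa))$ steps, $z^2u$ and its derivative are within $\kappa^3$ of $\sigma(z)$ and its derivative.

Replace each multiplication by a ReLU network of accuracy $\exp(-C\log^2(1/\kappa))$. This suffices because each operation amplifies errors and derivatives by at most $\kappa^{-O(1)}$. The result has size and depth $O(\log^3(1/\kappa))$. On the annulus, its error and the local Lipschitz constant of its error are at most $\kappa^2$. The squares are handled in the same way.

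By Lemma 3.1, the exact preactivations of a fresh example are Gaussian for any current parameters. Except with probability $\mathrm{poly}(P)\kappa^2$, they all have modulus in $[2\kappa,1/(2\kappa)]$ throughout training. On this event, replace the factors in (8) one at a time. The features, the output and its subgradients change by at most $2^{O(L)}B(1+\|x\|)^{O(1)}\kappa$. These changes are absorbed in the errors already allowed for $\widehat A$ and $e_t$.

Finally, clip each real coordinate of each subnetwork's output to $\pm2(|\operatorname{Re}z|+|\operatorname{Im}z|)$ for $\sigma$, and to $\pm2\kappa^{-1}(|\operatorname{Re}z|+|\operatorname{Im}z|)$ for the square. This takes a constant number of ReLUs and changes nothing on the event above. For $|z|<\kappa$, the approximation error is now $O(\kappa)$. The region $\|x\|>1/(4\kappa)$ has negligible Gaussian mass, and the modified network grows at most linearly there. It is therefore within $\varepsilon/2$ of the exact network in $L^2$. Apply Theorem 2.1 with $\varepsilon/2$ and $\delta/2$. ∎
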